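# How Large Can the Rank Be? Limits of Row-wise Inference for Streaming $r$-PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Li showed that a row of the aligned error of rank-$r$ Oja's algorithm is approximately Gaussian over convex sets, and that an online multiplier bootstrap recovers its law. Both results require a sample size $n\gg r^{7/2}$. We prove that the exponent can be lowered to $2$ and no further. Once $r^2\gg n$, the Gaussian approximation can fail for a single entry, although the estimator is consistent in Frobenius norm. Moreover, no procedure can estimate the law of the row with worst-case error of smaller order than $\min\{1,r/\sqrt n\}$, even if the population covariance is known. For a dense tail spectrum in dimension $d$, a second obstruction moves the Gaussian threshold to $n\approx rd$. A new Berry–Esseen bound matches these lower bounds up to logarithmic factors. We also show that reporting the laws of all rows requires $\Omega((d-r)r^2)$ bits of memory, whereas Oja's algorithm stores only $dr$ numbers.

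## 1 Introduction

Streaming PCA estimates the leading $r$-dimensional eigenspace of a covariance matrix in one pass. Oja's algorithm [1] starts from a Haar-distributed frame $U_0\in\mathbb O_{d,r}$ and iterates
$$U_k=\mathrm{QR}\big(U_{k-1}+\eta X_kX_k^\top U_{k-1}\big).$$
A row of $U_n$ is the estimated loading vector of one variable. Inference on it is an $r$-dimensional problem, and we ask how fast $r$ may grow with $n$.

**Prior inference results for Oja's algorithm.** For $r=1$, Lunde, Sarkar and Ward [2] analyzed a bootstrap for the sine-squared error, and Kumar, Pandey and Sarkar [3] treated individual entries. Pham, Rinaldo and Sarkar [4] gave Frobenius-norm error bounds at general rank. The closest work is that of Xu and Li [5], who proved row-wise Gaussian approximation and bootstrap consistency at general rank, in analogy with the offline theory of [6].

Their argument uses three conditions on the rank. It needs $n\gg r^{7/2}$ for the central limit theorem, $n\gg r^3$ for convergence from a random start, and $n\gg r^{5/2}$ for the nonlinear remainder. The last two also grow with the tail spectrum. Their lower bound concerns the size of the error and does not address these conditions.

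**Convex-set approximation and lower bounds for inference.** The exponent $7/2$ comes from Bentkus's theorem [7]. For independent sums, Fang and Koike [8] improved it to $5/2$, and Ling [9] and Zhilova [10] recently removed the factor $r^{1/4}$ from Bentkus's bound. These advances leave the other two conditions of [5] in place. General bounds for nonlinear statistics appear in [11, 12]. Belomestny, Naumov and Samsonov [13] prove lower bounds for inference with averaged SGD, including variance estimation from the trajectory alone. Our minimax bound allows access to all the raw data and concerns the growth of the rank.

### 1.1 Contributions

| Spiked model (Example 1) | Task | Required in [5] | Sufficient | Necessary |
|---|---|---|---|---|
| Aligned, $\nu_2\le1$ | Gaussian approximation | at least $r^{7/2}$ | $r^2$ | $r^2$ |
| Aligned, $\nu_2\le1$ | Estimating the law | at least $r^{7/2}$ | $r^2$ (bootstrap) | $r^2$ (any method) |
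| Balanced, $\lambda=\frac12$, $d\ge3r$ | Gaussian approximation | $r^3d+r^{1/2}d^2$ | $rd$ | $rd$ |

*Table 1: Sample sizes for row-wise inference, up to logarithmic factors.*

**Lower bounds.** Theorem 1 exhibits two biases that invalidate the Gaussian limit. Theorem 2 is a minimax bound for estimating the row law. Theorem 3 shows that estimating the laws of all rows takes about $r$ times the memory of Oja's algorithm when $d\ge2r$.

**Matching upper bounds.** Theorem 4 attains the rates of Theorems 1 and 2 for general sub-Gaussian data. Its proof measures the nonlinear remainder in sub-Gaussian norm, which avoids the factor $r^{1/4}$ caused by Gaussian surface area.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_{\psi_2}=\sup_{\|v\|=1}\|v^\top x\|_{\psi_2}$, and $\operatorname{sgn}(M)$ for the orthogonal polar factor. For random vectors, or their laws,
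$$d_{\rm c}(\xi,\xi')=\sup_{\mathcal K\text{ Borel convex}}|\mathbb P(\xi\in\mathcal K)-\mathbb P(\xi'\in\mathcal K)|.$$
Constants $c,C$ depend only on the constants in Section 2. We write $\widetilde O(x)$ for a quantity of norm at most $Cx\log^Cn$. Throughout, $K$ is a sufficiently large constant and $n$ is sufficiently large.

## 2 Problem formulation and preliminaries

We use the model of [5]. Let $\Sigma=U_*\Lambda_*U_*^\top+U_\perp\Lambda_\perp U_\perp^\top$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, the first $r$ of which form $\Lambda_*$. Put $\Delta=\lambda_r-\lambda_{r+1}$.

**Assumption 1.** The $X_k$ are i.i.d. copies of $X=\Sigma^{1/2}\widetilde X$, where $\widetilde X$ is centered and isotropic with $\|\widetilde X\|_{\psi_2}\le C_\psi$. For constants $\kappa$, $C_d\ge1$ and $c_\eta\ge2C_d+6$,
$$\lambda_1\le\kappa\Delta,\qquad d\le n^{C_d},\qquad \eta=\frac{c_\eta\log n}{n\Delta}.$$

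**Row error and limiting covariance.** Let $Y=U_*^\top X$ and $Z=U_\perp^\top X$, and define $\widetilde Y,\widetilde Z$ likewise from $\widetilde X$. Let $\widetilde{\mathfrak C}$ be the covariance operator of $\widetilde Z\widetilde Y^\top$, and let $\mathcal LM=M\Lambda_*-\Lambda_\perp M$. For a row $m$, put
$$a=U_*^\top e_m,\qquad u=U_\perp^\top e_m,\qquad \sigma^2=u^\top\Lambda_\perp u,$$
$$R=\big(U_n\operatorname{sgn}(U_n^\top U_*)-U_*\big)^\top e_m,\qquad \Gamma_u=\int_0^\infty\operatorname{Cov}\big([e^{-t\mathcal L}(ZY^\top)]^\top u\big)\,dt.$$
The Gaussian approximation of [5] is $R\approx\mathcal N(0,\eta\Gamma_u)$.

**Assumption 2.** We have $\sigma\ge\lambda_1^{1/2}n^{-C_d}$ and $V:=\Gamma_u/\sigma^2\succeq c_0I_r$.

The second condition holds with $c_0=\lambda_{\min}(\widetilde{\mathfrak C})/(2\kappa)$; see [5].

**Multiplier bootstrap.** Let $w_k\in[0,C_w]$ be i.i.d. with mean and variance one, independent of $\mathcal F_X=\sigma(U_0,X_1,\dots,X_n)$. The bootstrap of [5] obtains $U_n^{\rm bs}$ by running Oja's algorithm from $U_0$ with steps $\eta w_k$. Its estimate of the law of $R$ is the conditional law $\mu^{\rm bs}$, given $\mathcal F_X$, of
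$$R^{\rm bs}=\big[\big(U_n^{\rm bs}\operatorname{sgn}(U_n^{{\rm bs}\top}U_n)-U_n\big)\operatorname{sgn}(U_n^\top U_*)\big]^\top e_m.$$

**Scale-invariant quantities.** As in [5], let $\nu_2^2=\operatorname{tr}\Lambda_\perp/\operatorname{tr}\Lambda_*$ and $\bar\nu^2=\max\{\nu_2^2,\lambda_{r+1}/\lambda_1\}$. Define
$$\ell=\frac{\bar\nu\lambda_1^{1/2}\|a\|}{\sigma},\qquad \varepsilon=(1+\bar\nu)\sqrt{\frac rn},\qquad \rho=\frac r{\sqrt n}\,(1+\bar\nu+\bar\nu\ell).$$
The number $\ell$ measures the leverage of the row. The quantity $\rho$ will be the Berry–Esseen rate.

**Example 1 (Spiked covariance).** Let $\Lambda_*=I_r$ and $\Lambda_\perp=\lambda I_{d-r}$ with $1/n\le\lambda\le1/2$.

- In the *aligned* model, $(U_*,U_\perp)=I_d$. Every row $m>r$ has $\ell=0$, so $\rho\asymp r/\sqrt n$ when $\nu_2\le1$. Let $\mathcal P$ be the class of laws with this covariance that satisfy Assumption 1 with $C_\psi=2$ and have $\lambda_{\min}(\widetilde{\mathfrak C})\ge1/4$.
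- In the *balanced* model, all rows of $U_*$ have equal norm. If $\lambda=1/2$ and $d\ge3r$, then $\nu_2\ge1$, $\ell=1$ and $\rho\asymp\sqrt{rd/n}$.

## 3 Main results

The first two lower bounds hold throughout the range
$$r\ge\log^Kn,\qquad \varepsilon\le\log^{-K}n,\tag{1}$$
in which Oja's algorithm is consistent in operator norm.

### 3.1 Limits of the Gaussian approximation

**Theorem 1 (Two obstructions).** Suppose Assumptions 1–2 and (1) hold. Consider either of the following cases.

(i) The model is aligned, $\nu_2\le1$, $m=r+1$, and $X$ follows the two-component Gaussian mixture in $\mathcal P$ given in Appendix B.1.

(ii) $X$ is Gaussian with any covariance having $\nu_2\ge1$, and the row has $\ell\ge1$.

Then, with $g\sim\mathcal N(0,1)$,
$$d_{\rm c}\big(R,\mathcal N(0,\eta\Gamma_u)\big)\ge\mathbb P\big(|g|\le c\rho\sqrt{\log n}\big)-C/n.$$
The bound is witnessed by a half-space, which in case (i) depends only on the first coordinate.

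Two consequences are worth noting.

- **One entry can fail.** In case (i), take $d=r+1$ and $r^2\gg n$. Then $\|\sin\Theta(U_n,U_*)\|_{\rm F}=\widetilde O(\sqrt{r/n})\to0$ in probability. Yet the normal interval for entry $(r+1,1)$, built with the exact limiting variance, has coverage tending to zero.
- **Dense tails cost more.** In the balanced Gaussian model of Table 1, the distance tends to one for every row when $rd\gg n$.

### 3.2 Limits of every method

A bias might be estimated and removed. The next theorem shows that no correction or resampling scheme can recover the law beyond $r\asymp\sqrt n$.

**Theorem 2 (Minimax lower bound).** In the aligned model with $\nu_2\le1$ and $m=r+1$, suppose (1) holds. Then
$$\inf_{\widehat\mu}\ \sup_{P\in\mathcal P}\ \mathbb E_P\,d_{\rm c}\big(\widehat\mu,\operatorname{Law}_P(R)\big)\ge c\min\Big\{1,\frac r{\sqrt n}\Big\}.$$
The infimum is over all randomized estimators that see $X_1,\dots,X_n$, $U_0$, $\Sigma$ and $U_*$.

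**Theorem 3 (Memory lower bound).** In the aligned model, let $r\ge C$ and $n\ge rd\log^Kn$. Suppose an algorithm that knows $\Sigma$ and $U_*$ reduces the stream to $\mathsf M$ bits. It is then given a row $m>r$ and outputs a law. Suppose that, for every $P\in\mathcal P$ and every such $m$, the output is within convex distance $c$ of $\operatorname{Law}_P(R)$ with probability at least $2/3$. Then
$$\mathsf M\ge c\,(d-r)\,r^2.$$

For $d\ge2r$ and $r^2\gg d\log n$, this exceeds the cost of storing the whole sample covariance at $O(\log n)$ bits per entry. The bound is tight up to word length. Indeed, the $d-r$ running averages of $Z_l^2YY^\top$ estimate each $V$ with Frobenius error $O(r/\sqrt n)$, which suffices by Theorem 4.

### 3.3 Matching upper bounds

**Theorem 4 (Berry–Esseen bounds).** Under Assumptions 1–2,
$$d_{\rm c}\big(R,\mathcal N(0,\eta\Gamma_u)\big)=\widetilde O(\rho),\qquad \mathbb E\,d_{\rm c}\big(\mu^{\rm bs},\operatorname{Law}(R)\big)=\widetilde O(\rho).$$

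Thus both cases of Theorem 1 are sharp up to logarithms. In the setting of Theorem 2, the bootstrap of [5] is minimax optimal up to logarithms.

These results rest on one expansion. Call a random vector *$s$-small* if, outside an event of probability $O(1/n)$, it equals a vector of $\psi_2$-norm $\widetilde O(s)$. A vector whose Euclidean norm is $\widetilde O(s)$ outside such an event is $s$-small.

**Proposition 5 (Gaussian expansion).** Suppose Assumptions 1–2 hold and $\varepsilon\le\log^{-K}n$. On an extended probability space,
$$\frac R{\sigma\sqrt\eta}=G+b+\Psi.$$
Here $G\sim\mathcal N(0,V)$, the vector $b=\widetilde O(\rho)$ is deterministic and given by (8), and $\Psi$ is $\rho(r^{-1/2}+\varepsilon)$-small.

## 4 Main proof ideas

We expand the tangent recursion of [5] to second order along the trajectory started at $U_*$. An exact block factorization then shows that the Haar-started trajectory merges with it, at no further cost in $r$ or $d$.

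The shift $b$ has two sources. One is a constant-step-size bias, of the kind known for SGD [14]. The other is shrinkage caused by normalization, as for offline eigenvectors [15]. They give the two cases of Theorem 1. Theorems 2 and 3 use Fano's method, with about $r^2$ bits per row hidden in fourth moments that leave $\Sigma$ unchanged.

For Theorem 4, an $s$-small remainder has length about $s\sqrt r$. Enlarging a convex set by that distance costs $sr^{3/4}$. Lemma 5 instead dilates the set, which costs only $s\sqrt r$.

## 5 Discussion

For estimating the law of a row over convex sets, the critical rank is $\sqrt n$ up to logarithms. Our results treat $\kappa$ and $c_0$ as constants, and they require a larger constant $c_\eta$ than [5]. We have not optimized the logarithms.

Two questions remain. For $\nu_2\gg1$, we have not shown that the rate $\rho$ is sharp for the bootstrap, which may reproduce part of the bias. Also, Theorem 2 concerns the law of $R$ itself, so it does not exclude calibrating a particular studentized statistic at larger rank.

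## Appendix A. Analysis of Oja's algorithm

### A.1 Preliminaries

Rescale so that $\lambda_1=1$, and assume $\varepsilon\le\log^{-K}n$. Then $r\le n$, $\sigma\le\bar\nu$ and $1/n\le\eta=\widetilde O(1/n)$. Put
$$D=n\varepsilon^2,\qquad \tau=\bar\nu\sqrt{r/n},\qquad \beta=\sqrt n\,\tau^2\|a\|/\sigma,$$
so that $\rho=\varepsilon\sqrt r+\beta$.

"With high probability" (w.h.p.) means with failure probability $O(n^{-q})$, where $q$ can be made any fixed number by enlarging the constants. This permits polynomial union bounds. When a predictable quantity obeys a bound w.h.p., we insert the indicator of that bound before applying a martingale inequality.

A random variable has *size* $v$ if its $L^p$ norm is at most $Cp^Cv$ for all $p\ge1$. It is then $\widetilde O(v)$ w.h.p. Sizes multiply by Hölder's inequality, and $\|M\widetilde X\|$ has size $\|M\|_{\rm F}$ by Minkowski's inequality.

An *$s$-sequence* is a sum of a bounded number of adapted sequences $\alpha_kx_k\in\mathbb R^r$ such that, given the past, $\|x_k\|_{\psi_2}\le C$ and the scalar $\alpha_k$ has size $\widetilde O(s/\sqrt n)$.

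**Lemma 1 (Concentration).** Consider adapted sequences of length at most $n$, with dimensions polynomial in $n$. All hypotheses are conditional on the past.

(i) Suppose $\|M_k\|$ has size $v\sqrt n$, and $\|\mathbb E_{k-1}M_kM_k^\top\|$ and $\|\mathbb E_{k-1}M_k^\top M_k\|$ are at most $v^2$. Then w.h.p. all partial sums of $M_k-\mathbb E_{k-1}M_k$ are $\widetilde O(v\sqrt n)$.

(ii) Let $M_k=\alpha_k(P_k\widetilde X_k)(Q_k\widetilde X_k)^\top$, where $\alpha_k$ has size $\alpha$, the matrices $P_k,Q_k$ are predictable, and $Q_k$ has at most $r$ rows. Then $\|\mathbb E_{k-1}M_k\|\le C\alpha\|P_k\|\|Q_k\|$. Part (i) applies with any deterministic
$$v\ge C\alpha\big(\|P_k\|_{\rm F}+\sqrt r\|P_k\|\big)\|Q_k\|.$$

(iii) If $(v_k)$ is an $s$-sequence, then $\sum_k(v_k-\mathbb E_{k-1}v_k)$ is $s$-small. Also, w.h.p.,
$$\sum_k\big(v_kv_k^\top-\mathbb E_{k-1}v_kv_k^\top\big)=\widetilde O\big(s^2\sqrt{r/n}\big),\qquad \sum_kv_kv_k^\top=\widetilde O(s^2).$$

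*Proof.* Matrix Freedman [16] states that a $d_1\times d_2$ martingale with increments at most $x$, and both predictable variations at most $y$, ever reaches norm $t$ with probability at most $(d_1+d_2)\exp\{-t^2/(2y+2xt/3)\}$.

For (i), apply it after truncating $M_k$ at $Cv\sqrt n\log^Cn$. W.h.p. no term is truncated, and each conditional mean changes by at most $v/n$.

For (ii), test against unit vectors and use Hölder's inequality with $\|Q_k\|_{\rm F}\le\sqrt r\|Q_k\|$.

For (iii), truncate $\alpha_k$ at $\widetilde O(s/\sqrt n)$. The centered increments then have conditional $\psi_2$-norm $\widetilde O(s/\sqrt n)$, and their moment generating function bounds multiply. Finally, $\mathbb E_{k-1}v_kv_k^\top=\widetilde O(s^2/n)$, and (i) applies to $v_kv_k^\top$ with $v=\widetilde O(s^2\sqrt r/n)$. ∎

### A.2 Second-order expansion

Define the diagonal contractions $J=e^{\eta(\Lambda_\perp-\lambda_{r+1}I)}$ and $H=e^{-\eta(\Lambda_*-\lambda_{r+1}I)}$, so that $e^{-\eta\mathcal L}M=JMH$. Write
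$$\mathcal I_k[M_j]=\eta\sum_{j\le k}J^{k-j}M_jH^{k-j},\qquad \mathcal N_jM=(Z_jZ_j^\top-\Lambda_\perp)M-M(Y_jY_j^\top-\Lambda_*).$$
Let $\varphi(x)=x/(1+\max\{x,-1/2\})$, which is $4$-Lipschitz, and let $\theta_j^0=\varphi(\eta\|Y_j\|^2)$. The linear, quadratic and drift terms are
$$S_k=\mathcal I_k[Z_jY_j^\top],\qquad S'_k=\mathcal I_k[\mathcal N_jS_{j-1}],\qquad \bar S_k=-\mathbb E\,\mathcal I_k[\theta_j^0Z_jY_j^\top].$$
We omit the subscript when $k=n$. To control the matrix and its row together, set
$$|M|_k=\max\Big\{\frac{\|M\|}{\bar\nu\sqrt r},\ \max_{0\le i\le n-k}\frac{\|M^\top J^iu\|}{\sigma\sqrt r}\Big\}.$$

**Lemma 2.** W.h.p., $\max_k|S_k|_k=\widetilde O(n^{-1/2})$ and $|S'|_n=\widetilde O(\varepsilon n^{-1/2})$. Also $|\bar S|_n=\widetilde O(\sqrt r/n)$. With probability $1-O(1/n)$, the tangent matrix $\mathcal T=U_\perp^\top U_n(U_*^\top U_n)^{-1}$ exists and
$$|\mathcal T-S-S'-\bar S|_n=\widetilde O(\varepsilon^2n^{-1/2}).\tag{2}$$

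*Proof.* **Step 1: the trajectory started at $U_*$.** Let $T_0=0$ and $T_j=T_{j-1}+\eta(1-\theta_j)F_j$, where
$$F_j=(Z_j-T_{j-1}Y_j)(Y_j+T_{j-1}^\top Z_j)^\top,\qquad \zeta_j=\|Y_j\|^2+Z_j^\top T_{j-1}Y_j,\qquad \theta_j=\varphi(\eta\zeta_j).$$
This is the tangent recursion of [5] as long as $\eta\zeta_j\ge-1/2$. Unrolling it gives
$$T_k=S_k+\mathcal I_k[\mathcal N_jT_{j-1}]-\mathcal I_k[\theta_j^0Z_jY_j^\top]+\mathcal I_k[E_j],\tag{3}$$
where
$$E_j=\eta^{-1}(I-\eta\mathcal L-e^{-\eta\mathcal L})T_{j-1}-T_{j-1}Y_jZ_j^\top T_{j-1}-(\theta_jF_j-\theta_j^0Z_jY_j^\top).$$

The norm $|M|_k$ is the maximum of $\|BM\|$ over the test matrices $B=J^i/(\bar\nu\sqrt r)$ and $B=u^\top J^i/(\sigma\sqrt r)$ with $i\le n-k$. Each satisfies
$$\|B\Lambda_\perp^{1/2}\|_{\rm F}\le1,\qquad \|B\Lambda_\perp^{1/2}\|\le r^{-1/2}.$$
If $B$ is a test matrix at time $k$, then $BJ^{k-j}$ is one at time $j-1$. Also $\|M\|\le\sqrt D\,|M|_k$.

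Since $\theta_j^0$ has size $\eta r$, Lemma 1(ii) gives, w.h.p. for all $k$,
$$|S_k|_k=\widetilde O(n^{-1/2}),\qquad |\bar S_k|_k=\widetilde O(\sqrt r/n),\qquad \big|\mathcal I_k[\theta_j^0Z_jY_j^\top]+\bar S_k\big|_k=\widetilde O(rn^{-3/2}).$$
For any adapted sequence with $|M_j|_j\le\mu$, the same lemma with $v=C\eta\sqrt D\mu$ gives
$$|\mathcal I_k[\mathcal N_jM_{j-1}]|_k=\widetilde O(\varepsilon\mu).\tag{4}$$
This proves the claims about $S_k$, $S'$ and $\bar S$.

Next suppose $|T_{j-1}|_{j-1}\le\mu\le D^{-1/2}$, and abbreviate $T=T_{j-1}$. We bound the contributions of the three parts of $E_j$ to $|\mathcal I_k[E_j]|_k$.

- The binomial formula gives $\|B\mathcal L^iT\|\le2^i\sqrt D\mu$. So the first part contributes at most $Cn\eta^2\sqrt D\mu=\widetilde O(\varepsilon^2\mu)$.
- The second part is conditionally centered. Lemma 1(ii) with $v=C\eta\sqrt{rD}\mu^2$ bounds its contribution by $\widetilde O(\varepsilon\sqrt r\mu^2)$.
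- The third part is, up to sign,
$$(\theta_j-\theta_j^0)Z_jY_j^\top+\theta_jZ_j(T^\top Z_j)^\top-\theta_jTY_j(Y_j+T^\top Z_j)^\top.$$
Here $\theta_j$ has size $\eta r$, and $\theta_j-\theta_j^0$ has size $\eta r\sqrt D\mu$. By Lemma 1(ii), the conditional means contribute at most $Cn\eta^2D\mu=\widetilde O(\varepsilon^2\mu)$. The centered terms, with $v=C\eta^2r\sqrt D\mu$, contribute $\widetilde O(\varepsilon^3\mu)$.

Hence
$$|\mathcal I_k[E_j]|_k=\widetilde O(\varepsilon^2\mu+\varepsilon\sqrt r\mu^2).\tag{5}$$

First take $\mu=D^{-1/2}$, with predictable indicators inserted. Every term in (3) is then $\widetilde O(n^{-1/2})=\widetilde O(\varepsilon)\mu$, so their sum is below $\mu$ for large $K$. By induction on $k$, w.h.p. all the indicators equal one and $|T_k|_k=\widetilde O(n^{-1/2})$.

Now (3)–(5) with $\mu=\widetilde O(n^{-1/2})$ give $|T_k-S_k|_k=\widetilde O(\varepsilon n^{-1/2})$. Applying (4) to $M_j=T_j-S_j$ proves (2) with $T_n$ in place of $\mathcal T$. Also, w.h.p., $\|T_j\|\le1$ and $|\eta\zeta_j|\le1/2$ for all $j$.

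**Step 2: Haar initialization.** Work in the basis $(U_*,U_\perp)$. On the last event, direct multiplication gives
$$(I+\eta X_jX_j^\top)\begin{pmatrix}I&0\\T_{j-1}&I\end{pmatrix}=\begin{pmatrix}I&0\\T_j&I\end{pmatrix}\begin{pmatrix}N_j^{-1}&\eta Y_jZ_j^\top\\0&N_j'\end{pmatrix},$$
where
$$N_j=I-\eta(1-\theta_j)Y_j(Y_j+T_{j-1}^\top Z_j)^\top,\qquad N_j'=I+\eta(1-\theta_j)(Z_j-T_{j-1}Y_j)Z_j^\top.$$
Represent the span of $U_0$ by a standard Gaussian matrix with blocks $G_1\in\mathbb R^{r\times r}$ and $G_2$. Put $N=N_1\cdots N_n$ and $N'=N_n'\cdots N_1'$. Multiplying the factorizations yields
$$\mathcal T-T_n=N'G_2(G_1+M)^{-1}N,$$
where $M$ depends only on $G_2$ and the data.

We bound the products by second moments, as in [17]. In $N_j$ and $N_j'$, replace $T_{j-1}$ by zero if its norm exceeds one. Then
$$\mathbb E_{j-1}N_jN_j^\top=I-2\eta\Lambda_*+O(\eta^2D),\qquad \mathbb E_{j-1}N_j'^\top N_j'=I+2\eta\Lambda_\perp+O(\eta^2D).$$
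Since $n\eta^2D\le1$, we get $\mathbb E\|N\|_{\rm F}^2\le Cre^{-2n\eta\lambda_r}$ and $\mathbb E\|N'\|_{\rm F}^2\le Cde^{2n\eta\lambda_{r+1}}$.

For every fixed $M$, [18, Theorem 3.3] gives $\mathbb P(\|(G_1+M)^{-1}\|\ge x)\le2.35\sqrt r/x$. Together with Markov's inequality, this shows that with probability $1-O(1/n)$,
$$\|\mathcal T-T_n\|\le Cn^{1-c_\eta}\sqrt{rd}\cdot\sqrt{ndr}\cdot n\sqrt r\le Cn^{4+C_d-c_\eta}.$$
As $\bar\nu\ge\sigma\ge n^{-C_d}$, it follows that $|\mathcal T-T_n|_n\le Cn^{-2}$. This proves (2). ∎

### A.3 Proof of Proposition 5

The aligned frame is $(U_*+U_\perp\mathcal T)\mathcal C$, where $\mathcal C=(I+\mathcal T^\top\mathcal T)^{-1/2}$. Thus $R=(\mathcal C-I)a+\mathcal C\mathcal T^\top u$. By Lemma 2,
$$\mathcal T=\widetilde O(\tau),\qquad \mathcal T-S=\widetilde O(\tau\varepsilon),\qquad \mathcal T^\top u=\widetilde O(\sigma\sqrt{r/n}).$$
Expanding $\mathcal C$ gives, with probability $1-O(1/n)$,
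$$R=(S+S'+\bar S)^\top u-\tfrac12S^\top Sa+\sigma\sqrt\eta\,\widetilde O(\rho\varepsilon).\tag{6}$$
Put $u_k=J^{n-k}u$, $z_k=\eta J^{n-k}Z_k$ and $y_k=H^{n-k}Y_k$, so that $S=\sum_kz_ky_k^\top$.

**The linear term.** We have
$$W:=\frac{S^\top u}{\sigma\sqrt\eta}=\sum_k\xi_k,\qquad \xi_k=\frac{\sqrt\eta}\sigma(u_k^\top Z_k)y_k,$$
and $\|\xi_k\|$ has size $\sqrt{\eta r}$. The covariance of $W$ is a Riemann sum for $V$. The integrand and its derivative have norm at most $Ce^{-2t\Delta}$, so $\|V\|\le C$ and $\|\operatorname{Cov}W-V\|\le C\eta$.

For any $V'\succeq0$ we have $\|V'^{1/2}-V^{1/2}\|\le c_0^{-1/2}\|V'-V\|$. Lemma 4 therefore gives $G\sim\mathcal N(0,V)$ such that $W-G$ is $\varepsilon$-small.

**The quadratic term.** We have $S'^\top u/(\sigma\sqrt\eta)=\sum_k(v_k-\mathbb E_{k-1}v_k)$, where
$$v_k=\frac{\sqrt\eta}\sigma H^{n-k}\big[(u_k^\top Z_k)S_{k-1}^\top Z_k-(u_k^\top S_{k-1}Y_k)Y_k\big].\tag{7}$$
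By Lemma 2, $S_{k-1}=\widetilde O(\varepsilon)$ and $S_{k-1}^\top u_k=\widetilde O(\sigma\varepsilon)$. So $(v_k)$ is an $\varepsilon$-sequence and the sum is $\varepsilon$-small.

**The normalization term.** Let $S_{<k}=\sum_{j<k}z_jy_j^\top$, and define $S_{>k}$ likewise. Both are $\widetilde O(\tau)$ w.h.p. by Lemma 1(ii). Expand
$$S^\top Sa=\sum_k\big[(y_k^\top a)S_{<k}^\top z_k+(z_k^\top S_{<k}a)y_k+\|z_k\|^2(y_k^\top a)y_k\big].$$
Here $\|z_k\|_{\psi_2}\le C\eta\bar\nu$, and $\|z_k\|^2$ has size $\eta^2r\bar\nu^2$. After division by $\sigma\sqrt\eta$, the first two terms are conditionally centered and have scalar factors of size $\widetilde O(\beta/\sqrt{rn})$. The third has a scalar factor of size $\widetilde O(\beta/n)$ and a deterministic conditional mean. So the normalized sum has mean $\widetilde O(\beta)$ and a $(\beta/\sqrt r)$-small fluctuation.

Since $\varepsilon+\beta/\sqrt r=\rho/\sqrt r$ and $\bar S^\top u=\widetilde O(\sigma r/n)$, the proposition follows from (6) with
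$$b=\frac{\bar S^\top u-\frac12\mathbb E[S^\top S]\,a}{\sigma\sqrt\eta}.\tag{8}$$
∎

## Appendix B. Proofs for Sections 3.1 and 3.2

Two of our examples are isotropic mixtures of centered Gaussians whose covariances lie between $\frac12I$ and $\frac32I$. Such a mixture has $\psi_2$-norm at most $2$. It can also be written as $g/\sqrt2+X'$, with $g$ standard Gaussian and independent of $X'$. The part of $\widetilde Z^\top M\widetilde Y$ that is bilinear in $g$ is orthogonal to the rest and has second moment $\|M\|_{\rm F}^2/4$. Hence $\lambda_{\min}(\widetilde{\mathfrak C})\ge1/4$, and the resulting laws belong to $\mathcal P$.

### B.1 Proof of Theorem 1

It suffices to show $\|b\|\ge c\rho\sqrt{\log n}$. Indeed, let $e=b/\|b\|$. By Proposition 5 and (1), $|e^\top\Psi|\le\|b\|/2$ with probability $1-O(1/n)$. So the probabilities that $R/(\sigma\sqrt\eta)$ and $G$ lie in $\{x:e^\top x\ge\|b\|/4\}$ differ by at least
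$$\mathbb P(|e^\top G|\le\|b\|/4)-O(1/n).$$
Since $\|V\|\le C$, this is the claimed bound.

**Case (i).** Draw a uniform sign $\omega$. Given $\omega$, take the following independent Gaussian blocks, where subscripts denote coordinates:

- $(Y_1,\widetilde Z_1)$ is centered, with unit variances and correlation $\omega/2$;
- $Y_2,\dots,Y_r$ are i.i.d. $\mathcal N(0,1+\omega/2)$;
- the other coordinates of $\widetilde Z$ are standard.

The mixture is isotropic, and
$$\mathbb E\big[\|Y\|^2\widetilde Z_1Y_1\big]=(r-1)\,\mathbb E\big[(1+\tfrac\omega2)\tfrac\omega2\big]=\frac{r-1}4.$$
Here $a=0$, $J=I$ and $H=e^{-\eta\Delta}I$. By sign symmetry, $b$ is parallel to $e_1$. Since $|\varphi(x)-x|\le x^2$ for $x\ge0$ and $\eta r\to0$,
$$b_1=-\sqrt\eta\sum_{i=0}^{n-1}e^{-i\eta\Delta}\,\mathbb E\big[\varphi(\eta\|Y\|^2)\widetilde Z_1Y_1\big]=-(1+o(1))\frac{r\sqrt\eta}{4\Delta}.$$
This has order $\rho\sqrt{\log n}$.

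**Case (ii).** Independence of $Y$ and $Z$ gives $\bar S=0$ and $\mathbb ES^\top S=\sum_k\mathbb E\|z_k\|^2\,\mathbb Ey_ky_k^\top$. Keeping the terms with $n-k\le1/\eta$ shows that
$$\mathbb ES^\top S\succeq e^{-4}\eta\lambda_r(\operatorname{tr}\Lambda_\perp)I\succeq c\,\eta r\bar\nu^2I.$$
Thus $\|b\|\ge c\beta\sqrt{\log n}$. Finally, $\beta\ge\rho/3$ because $\bar\nu,\ell\ge1$. ∎

### B.2 A packing of Gaussian laws

Let $h=\lfloor r/2\rfloor$. For $O\in SO(h)$, put
$$A_O=\begin{pmatrix}0&O\\O^\top&0\end{pmatrix},$$
padded with a zero row and column if $r$ is odd. Let $\Pi_O$ be the rank-$h$ projector onto its $+1$ eigenspace. Then $\operatorname{tr}(\Pi_OA_{O'})=\langle O,O'\rangle_{\rm F}$.

For large $h$, the trace on $SO(h)$ has Haar mean zero and is $\sqrt h$-Lipschitz. By concentration on $SO(h)$ [19, Section 5.2], it exceeds $h/2$ with probability at most $e^{-ch^2}$. Greedy selection therefore gives a family $\mathcal O$ with
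$$\log|\mathcal O|\ge cr^2,\qquad \langle O,O'\rangle_{\rm F}\le h/2\quad\text{for distinct }O,O'\in\mathcal O.$$

**Lemma 3 (Separation).** Fix distinct $O,O'\in\mathcal O$ and $0<\delta\le1/2$. For $g\sim\mathcal N(0,I_r)$, put
$$q=\|\Pi_O(I+\delta A_O)^{1/2}g\|^2,\qquad q'=\|\Pi_O(I+\delta A_{O'})^{1/2}g\|^2.$$
Suppose $\|\Pi_O\xi\|^2$ can be coupled to within $\delta h/16$ of $q$ with probability $1-p$, and likewise $\|\Pi_O\xi'\|^2$ to $q'$. Then
$$d_{\rm c}(\xi,\xi')\ge c\min\{1,\delta\sqrt r\}-2p-2e^{-cr}.$$

*Proof.* The quadratic form $q-q'$ has trace at least $\delta h/2$ and operator norm at most $C\delta$. By Bernstein's inequality, $q-q'\ge\delta h/4$ with probability at least $1-2e^{-cr}$. Also $q\sim(1+\delta)\chi_h^2$.

Consider the convex set $\{x:\|\Pi_Ox\|^2\le(1+\delta)h-\delta h/8\}$. Its probability under $\xi'$ exceeds its probability under $\xi$ by at least
$$\mathbb P\big(|q-(1+\delta)h|\le\delta h/16\big)-2p-2e^{-cr}.$$
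The $\chi_h^2$ density is at least $c/\sqrt h$ within $\sqrt h$ of $h$, which completes the proof. ∎

### B.3 Proof of Theorem 2

**Step 1: the family.** Let $\delta=c_1\sqrt{r/n}$ with $c_1$ a small constant, so that $\delta\asymp\varepsilon$. Under $P_O$, draw a uniform sign $\omega$. Given $\omega$, independently draw
$$Y\sim\mathcal N(0,I+2\delta\omega A_O),\qquad \widetilde Z_1\sim\mathcal N(0,1+\omega/2),$$
and take the other coordinates of $\widetilde Z$ standard. Then $P_O\in\mathcal P$. Let $P_0$ be the law with $\delta=0$. Convexity of relative entropy gives
$$\mathrm{KL}(P_O^{\otimes n}\,\|\,P_0^{\otimes n})\le-\tfrac{nh}2\log(1-4\delta^2)\le2c_1^2r^2.\tag{9}$$

**Step 2: the nonlinear term is nearly orthogonal to the linear term.** Theorem 4 is too coarse here, because its error exceeds the desired separation. We analyze the quadratic statistic directly.

Under $P_O$ we have $a=0$. Also $\bar S=0$, since $Z$ is symmetric given $Y$. Let $m_k=v_k-\mathbb E_{k-1}v_k$ with $v_k$ from (7). Write $W_k$ and $M_k$ for the partial sums of $\xi_j$ and $m_j$. By (6) and Lemma 1(i),
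$$\frac R{\sigma\sqrt\eta}=W+M_n+\widetilde O(\varepsilon^2\sqrt r),\qquad W_k=\widetilde O(\sqrt r),\qquad M_k=\widetilde O(\varepsilon\sqrt r).$$
For a fixed orthogonal projector $\Pi$,
$$\langle\Pi W,M_n\rangle=\sum_k\big[\langle\Pi W_{k-1},m_k\rangle+\langle\Pi\xi_k,M_{k-1}\rangle+\langle\Pi\xi_k,m_k\rangle\big].$$
Each term is conditionally centered. For the last one, this holds because $\xi_k$ is odd in $Z_k$ and $m_k$ is even. Each term has size $\widetilde O(\varepsilon\sqrt{r/n})$, so Lemma 1(i) bounds the sum by $\widetilde O(\varepsilon\sqrt r)$. Therefore
$$\frac{\|\Pi R\|^2}{\sigma^2\eta}=\|\Pi W\|^2+\widetilde O(\varepsilon\sqrt r+\varepsilon^2r).$$

**Step 3: the linear term.** Given all the pairs $(\omega_k,\widetilde Z_{k,1})$, the vector $\sqrt{2\Delta}\,W$ is exactly $\mathcal N(0,\alpha I+\alpha'\delta A_O)$, where
$$\alpha=2\Delta\eta\sum_ke^{-2(n-k)\eta\Delta}\widetilde Z_{k,1}^2,\qquad \alpha'=4\Delta\eta\sum_ke^{-2(n-k)\eta\Delta}\omega_k\widetilde Z_{k,1}^2.$$
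Both equal $1+\widetilde O(n^{-1/2})$ w.h.p. So for a standard Gaussian vector $g$, with probability $1-O(1/n)$,
$$\frac{2\Delta\|\Pi R\|^2}{\sigma^2\eta}=\|\Pi(I+\delta A_O)^{1/2}g\|^2+\widetilde O(\varepsilon\sqrt r+\varepsilon^2r).$$
The error is $\delta h\cdot\widetilde O(r^{-1/2}+\varepsilon)$, which is at most $\delta h/16$ by (1).

**Step 4: testing.** By Lemma 3, the laws of $R$ under distinct $P_O$ are separated by $c\min\{1,r/\sqrt n\}$. An estimate within less than half this separation identifies $O$. For small $c_1$, Fano's inequality and (9) show that any rule for identifying a uniform $O\in\mathcal O$ errs with probability at least $1/2$. ∎

### B.4 Proof of Theorem 3

Choose $O_1,\dots,O_{d-r}$ independently and uniformly from $\mathcal O$. Let $Y\sim\mathcal N(0,I_r)$. Given $Y$, draw independently
$$\widetilde Z_l\sim\mathcal N\big(0,\,1+\tfrac12\operatorname{sign}(Y^\top A_{O_l}Y)\big).$$
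The sign has mean zero, so $(Y,\widetilde Z)$ is isotropic. The conditional variances lie in $[\frac12,\frac32]$, which gives $C_\psi\le2$ and $\lambda_{\min}(\widetilde{\mathfrak C})\ge1/2$. Thus every such law is in $\mathcal P$.

Sign changes and permutations in an eigenbasis of $A_{O_l}$ show that
$$\mathbb E[\widetilde Z_l^2YY^\top]=I+\delta A_{O_l},\qquad \delta=\frac{\mathbb E|Y^\top A_{O_l}Y|}{4h}\asymp r^{-1/2}.$$
For row $r+l$ we therefore have $V=(I+\delta A_{O_l})/(2\Delta)$. By Lemma 3, the Gaussian limits for different values of $O_l$ are separated by a constant $c_2>0$.

Since $\rho\le C\sqrt{rd/n}$, Theorem 4 places the law of $R$ within $c_2/8$ of its Gaussian limit. An output accurate to $c_2/8$ thus identifies $O_l$. By Fano's inequality, the stored state has mutual information at least $\frac23\log|\mathcal O|-\log2$ with each $O_l$, given the algorithm's random seed. The $O_l$ are independent, so these contributions add. Hence $\mathsf M\ge c(d-r)r^2$. ∎

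## Appendix C. Proofs for Section 3.3

Theorem 4 is trivial if $\rho>\log^{-K}n$. Otherwise $\varepsilon\le\min\{r^{-1/2},\log^{-K}n\}$. The remainder in Proposition 5 is then $s$-small with $s=\rho/\sqrt r$, and Lemma 5 gives the Gaussian bound. It remains to treat the bootstrap.

**Step 1: expansion.** The observations $\sqrt{w_k}X_k$ satisfy Assumption 1 with the same $\Sigma$. So Lemma 2 and (6) apply to them under the joint law. Mark the corresponding quantities with hats. Put $\bar w_k=w_k-1$ and $\Xi=\widehat S-S=\sum_k\bar w_kz_ky_k^\top$.

Equivariance of the polar factor gives
$$R^{\rm bs}=Q^\top(a+\widehat R)-(a+R),\qquad Q=\operatorname{sgn}\big(\widehat{\mathcal C}(I+\widehat{\mathcal T}^\top\mathcal T)\mathcal C\big).$$
Since $\operatorname{sgn}(I+M)=I+\frac12(M-M^\top)+O(\|M\|^2)$,
$$Q^\top=I+\tfrac12(S^\top\Xi-\Xi^\top S)+\widetilde O(\tau^2\varepsilon).$$
Also $\widehat R=\sigma\sqrt\eta\,\widetilde O(\sqrt r+\beta)$. Substituting (6) for both runs gives, with joint probability $1-O(1/n)$,
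$$R^{\rm bs}=\Xi^\top u+(\widehat S'-S')^\top u-\Xi^\top Sa-\tfrac12\Xi^\top\Xi a+\sigma\sqrt\eta\,\big(b_0+\widetilde O(s)\big).\tag{10}$$
Here $b_0=\widetilde O(\rho)$ is the normalized difference of the two drift terms, and it is deterministic.

**Step 2: a conditional criterion.** The worst convex set may depend on the data, so we need sub-Gaussian bounds given $\mathcal F_X$. Call a vector *conditionally $s$-small* if it is $s$-small with the $\psi_2$-norm computed given $\mathcal F_X$, and the exceptional probability computed under the joint law.

Suppose $v_k$ depends only on the data and $w_1,\dots,w_{k-1}$, and $\sum_kv_kv_k^\top=\widetilde O(s^2)$ w.h.p. Then $\sum_k\bar w_kv_k$ and $\sum_k(\bar w_k^2-1)v_k$ are conditionally $s$-small. To see this, discard all terms from the first $k$ at which $\sum_{j\le k}v_jv_j^\top$ exceeds its bound. This rule is predictable given the data, so Hoeffding's lemma applies to each weight in turn.

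By Lemma 1(iii), the bound on $\sum_kv_kv_k^\top$ holds for any $s$-sequence, in forward or reversed time.

**Step 3: the nonlinear terms.** All terms in this step are divided by $\sigma\sqrt\eta$. Write
$$\widehat S'-S'=\mathcal I_n[(\widehat{\mathcal N}_j-\mathcal N_j)\widehat S_{j-1}]+\mathcal I_n[\mathcal N_j(\widehat S_{j-1}-S_{j-1})].$$
The first part contributes $\sum_k\bar w_kv_k$, where $v_k$ is (7) with $\widehat S_{k-1}$ in place of $S_{k-1}$. This is an $\varepsilon$-sequence.

After exchanging sums, the second part contributes
$$\sum_{j<n}\bar w_j\frac{\sqrt\eta}\sigma\big[(Z_j^\top p_j)H^{n-1-j}Y_j-(Z_j^\top u_{j+1})P_jY_j\big],$$
where
$$p_j=\eta\sum_{k>j}J^{k-1-j}(Z_kZ_k^\top-\Lambda_\perp)u_k,\qquad P_j=\eta\sum_{k>j}H^{n-k}(Y_kY_k^\top-\Lambda_*)H^{k-1-j}.$$
These depend only on observations after time $j$. Lemma 1(ii) gives $p_j=\widetilde O(\sigma\varepsilon)$ and $P_j=\widetilde O(\varepsilon)$ w.h.p. So the coefficients of $\bar w_j$ form an $\varepsilon$-sequence in reversed time.

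For the terms involving $a$, put $\Xi_{<k}=\sum_{j<k}\bar w_jz_jy_j^\top$, which is $\widetilde O(\tau)$ w.h.p. With $f_k=\|z_k\|^2(y_k^\top a)y_k$,
$$\Xi^\top Sa=\sum_k\bar w_k\big[(z_k^\top S_{<k}a)y_k+f_k+(z_k^\top S_{>k}a)y_k\big],$$
$$\Xi^\top\Xi a=\sum_k\bar w_k\big[(y_k^\top a)\Xi_{<k}^\top z_k+(z_k^\top\Xi_{<k}a)y_k\big]+\sum_k(\bar w_k^2-1)f_k+\sum_kf_k.$$
By the estimates in Appendix A.3, each normalized coefficient is a $(\beta/\sqrt r)$-sequence. Time is reversed for the term containing $S_{>k}$. The final sum $\sum_kf_k$ depends only on the data, and after normalization it is $\widetilde O(\beta)$ w.h.p.

By Step 2, the nonlinear terms in (10) therefore equal a data-measurable shift $\widetilde O(\rho)$ plus a conditionally $s$-small vector.

**Step 4: the linear term.** We have $\Xi^\top u/(\sigma\sqrt\eta)=\sum_k\bar w_k\xi_k$. Since $(\xi_k)$ is a $1$-sequence, w.h.p.
$$\max_k\|\xi_k\|=\widetilde O(\varepsilon),\qquad \sum_k\xi_k\xi_k^\top=V+\widetilde O(\varepsilon).$$
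For such data, apply Lemma 4 conditionally and use the square-root bound of Appendix A.3. This couples $\sum_k\bar w_k\xi_k$ to $\mathcal N(0,V)$ with a conditionally $s$-small error.

Now apply Lemma 5 given $\mathcal F_X$ and take expectations. The conditional exceptional probabilities have mean $O(1/n)$, so
$$\mathbb E\,d_{\rm c}\big(\mu^{\rm bs},\mathcal N(0,\eta\Gamma_u)\big)=\widetilde O(\rho).$$
The triangle inequality completes the proof. ∎

## Appendix D. Technical lemmas

The first lemma uses the coupling of Eldan, Mikulincer and Zhai [20], with a classical binary-splitting Skorokhod embedding. We bound its error in operator norm rather than in trace.

**Lemma 4 (Gaussian coupling).** Let $r\le n$, and let $\xi_1,\dots,\xi_n\in\mathbb R^r$ be independent and centered, with each $\|\xi_k\|$ of size $s$. There is a coupling with $G\sim\mathcal N(0,\sum_k\operatorname{Cov}\xi_k)$ such that $\sum_k\xi_k-G$ is $s$-small.

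*Proof.* Scale to $s=1$. Truncating, rounding and recentering changes each $\xi_k$ by at most $n^{-2}$ in $L^2$. The sum then changes by at most $n^{-3/2}$ in $L^2$, and so does its Gaussian counterpart under a jointly Gaussian coupling. We may therefore assume that each $\xi_k$ has finite support in a ball of radius $b_*=C\log^Cn$.

Reveal $\xi_k$ by asking, for each atom in turn, whether $\xi_k$ equals it. The conditional means form a martingale with two-point steps. Realize each step by Brownian motion along the segment joining its two outcomes. This gives, independently over $k$,
$$\xi_k=\int_0^\infty v_t^k\,dB_t^k,$$
where $v_t^k$ is a unit vector before a stopping time $t_k$ and zero afterwards. The martingale stays in the ball, so its expected remaining running time is always at most $b_*^2$. Hence $\mathbb P(t_k>2jb_*^2)\le2^{-j}$.

Let $Q_t=\sum_kv_t^kv_t^{k\top}$ and $\bar Q_t=\mathbb EQ_t$. Polar decomposition of the matrix with columns $v_t^k$ gives an $r$-dimensional Brownian motion $B$ with $\sum_k\xi_k=\int Q_t^{1/2}dB_t$. Set $G=\int\bar Q_t^{1/2}dB_t$, which has the required law. It suffices to show that, w.h.p.,
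$$\int_0^\infty\|Q_t^{1/2}-\bar Q_t^{1/2}\|^2dt=\widetilde O(1).\tag{11}$$
Indeed, the difference of the stochastic integrals, stopped when this bound is reached, has $\psi_2$-norm $\widetilde O(1)$.

Fix $t$, and let $x_0=C'\log n$ with $C'$ large. Conjugate the summands of $Q_t$ by $(\bar Q_t+xI)^{-1/2}$. They then have norm at most $1/x$ and total variance at most $1/x$. By matrix Freedman, w.h.p.
$$\pm(Q_t-\bar Q_t)\preceq C\sqrt{\log n/x}\,(\bar Q_t+xI)$$
on a dyadic grid of $x\in[x_0,n^2]$, and hence throughout this interval. Now use
$$Q_t^{1/2}-\bar Q_t^{1/2}=\frac1\pi\int_0^\infty\big[(\bar Q_t+xI)^{-1}-(Q_t+xI)^{-1}\big]\sqrt x\,dx.$$
The bracket has norm at most $1/x$ below $x_0$, at most $Cx^{-3/2}\sqrt{\log n}$ on $[x_0,n^2]$, and at most $n/x^2$ beyond. So the left side is $O(\log^{3/2}n)$ w.h.p. It is always at most $2\sqrt n$ in norm.

Fubini's theorem and Markov's inequality now bound the part of (11) with $t\le Cb_*^2\log n$. After that time, w.h.p. $Q_t$ vanishes identically, and the remaining integral of $\|\bar Q_t\|$ is at most one. ∎

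**Lemma 5 (Sub-Gaussian perturbations).** Let $G\sim\mathcal N(0,V)$ with $V\succeq c_0I_r$, and let $b$ be deterministic. Suppose that $\Psi$ equals a vector of $\psi_2$-norm at most $s$ outside an event of probability $p$. Then, under any dependence between $G$ and $\Psi$,
$$d_{\rm c}(G+b+\Psi,G)\le C\big(\|b\|+s\sqrt r\log n+1/n\big)+p.$$

*Proof.* Whitening, translation invariance of $d_{\rm c}$ and Pinsker's inequality reduce the claim to $V=I$, $b=0$ and $p=0$. Let $\gamma$ be the standard Gaussian measure and $\mathbb B$ the unit ball. We use two known results.

- *Ball's theorem* [21]. Enlarging or eroding a convex set by $x\mathbb B$ changes its $\gamma$-measure by at most $4r^{1/4}x$.
- *Talagrand's comparison inequality* [19, Section 8.6]. For every bounded $T\subset\mathbb R^r$, with probability at least $1-2e^{-y^2}$,
$$\sup_{v\in T}|v^\top\Psi|\le Cs\Big(\mathbb E\sup_{v\in T}v^\top G+y\sup_{v\in T}\|v\|\Big).$$

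By inner regularity, it suffices to consider compact convex sets $\mathcal K$. Suppose first that $\gamma(\mathcal K)\ge1/n$. Put $x=\sqrt{2\log n}+1$ and $\mathcal A=\mathcal K+x\mathbb B$. Gaussian isoperimetry gives $\gamma(\mathcal A)>3/4$, so $\mathcal A_0=\mathcal A\cap(-\mathcal A)$ has measure above $1/2$.

Let $T$ be the polar body of $\mathcal A_0$. Every $v\in T$ satisfies $\mathbb P(|v^\top G|\le1)>1/2$, so $\|v\|\le2$. The median of $\sup_{v\in T}v^\top G$ is at most one, so its mean is at most $C$ by Gaussian concentration. Talagrand's inequality now shows that, with probability at least $1-1/n$,
$$\pm\Psi\in t\mathcal A_0\subset t\mathcal K+tx\mathbb B,\qquad t=Cs\sqrt{\log n}.$$
We may assume $t\le1/2$, since otherwise the claim is trivial. On this event, convexity gives
$$G+\Psi\in\mathcal K\ \Longrightarrow\ G\in(1+t)\mathcal K+tx\mathbb B,$$
$$G+tx\mathbb B\subset(1-t)\mathcal K\ \Longrightarrow\ G+\Psi\in\mathcal K.$$
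By Pinsker's inequality, dilation by $1\pm t$ changes Gaussian measure by at most $Ct\sqrt r$. Together with Ball's theorem, this yields
$$|\mathbb P(G+\Psi\in\mathcal K)-\gamma(\mathcal K)|\le Ct\sqrt r+4r^{1/4}tx+1/n.$$
If $\gamma(\mathcal K)<1/n$, apply this bound to a Euclidean enlargement of $\mathcal K$ with measure exactly $1/n$. ∎
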